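# The Bit Complexity of Maximum Rank Matrix Completion over the Integers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Q=A+X$ be an $n\times n$ matrix, where $A$ is known and each entry of $X$ is either zero or an indeterminate that occurs nowhere else. Such a matrix is called *mixed*. The *maximum rank matrix completion problem* asks for an *evaluation*, that is, a choice of values for the indeterminates, that makes the rank as large as possible. Rectangular matrices are handled by padding with zeros.

Berdan [2] solved this problem with $O(n^4)$ arithmetic operations. We take $A$ to be an integer matrix with $b$-bit entries and count bit operations, so that the growth of intermediate numbers is paid for. Our main result is a deterministic algorithm which, with the recent bounds on matrix multiplication quoted below, uses $O(n^{35/12+\varepsilon}b^{1+\varepsilon})$ bit operations. This is subcubic in $n$.

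The earlier deterministic bounds count field operations. Berdan's algorithm improved an $O(n^9)$ algorithm of Geelen [8]. Harvey, Karger and Murota [11] obtained $O(n^3\log n)$ through matroid intersection, and Soma [19] extended their method to indeterminates with rank-one coefficients. For the underlying problem, linear matroid intersection on $n$ elements, Hamada [10] has recently lowered the bound of Gabow and Xu [6] to $O(n^{5/2+\varepsilon})$. Random substitution, as in Lovász [15], is faster than all of these, but our concern is with deterministic algorithms.

Over the rationals these algorithms handle quotients of minors, which can have about $nb$ bits. Run directly, even an algorithm with $n^{5/2}$ field operations gives a bound of about $n^{7/2}b$ bit operations. A single rank computation by Chinese remaindering costs about $n^{\omega+1}b$, where $\omega$ is the exponent of matrix multiplication, and merely writing down one inverse can take $n^3b$ bits. We know of no earlier deterministic bound below $n^{\omega+1}b$ for the completion problem.

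Berdan suggests working modulo a small prime. When $A\neq0$ this can change the answer. Consider

$$Q=\begin{pmatrix} z & 1\\ 0 & 30030\end{pmatrix}. \tag{1}$$

The choice $z=0$ is optimal modulo each of the first six primes, but it is not optimal over $\mathbb{Q}$. In general a minor can have nearly $nb$ prime factors, and we cannot afford to try that many primes.

Let $\omega(t)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^t$ matrix in characteristic zero, so that $\omega=\omega(1)$. Put

$$\theta=\max\{\,\omega+\tfrac23,\ \ \omega(\tfrac32)+\tfrac14,\ \ \omega(\tfrac13)+\tfrac56\,\}. \tag{2}$$

**Theorem 1.1** *Fix $\varepsilon>0$. Let $Q=A+X$ be an $n\times n$ mixed matrix, where the entries of $A$ are integers of absolute value less than $2^b$. A deterministic algorithm finds the rank of $Q$, and an evaluation with values in $\{0,1\}$ that attains this rank over $\mathbb{Q}$, in $O(n^{\theta+\varepsilon}b^{1+\varepsilon})$ bit operations.*

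Following the bound $\omega\le 9/4$ of [17], the preprints [1,22] prove that $\omega(t)=2$ for $t\le 1/2$ and that $\omega(t)\le 1+t+1/(4t)$ for $t\ge 1/2$. Hence

$$\theta\le 35/12<2.917 .$$

The older bounds $\omega<2.373$ and $\omega(3/2)<2.797$ (see [14]) give $\theta<3.05$. Theorem 1.1 is a statement about integer input and bit operations. It does not improve the best count of arithmetic operations over an arbitrary field.

The reduction used in [19] carries the theorem over to rank-one coefficients.

**Corollary 1.2** *Let $A_0$ be an $n\times n$ integer matrix and let $u_i,v_i$ $(1\le i\le m)$ be integer vectors, all with entries of absolute value less than $2^b$. Values $x_i\in\{0,1\}$ maximizing the rank of $A_0+\sum_i x_iu_iv_i^T$ over all rational choices can be found deterministically in $O((n+m)^{\theta+\varepsilon}b^{1+\varepsilon})$ bit operations.*

Our algorithm searches for augmenting paths and uses a new prime for each search. A failed search proves that a large power of its prime divides one fixed nonzero minor. That minor is unknown, but it has only $O(nb)$ bits, so few searches can fail. Near the optimum, a search combines moderate $p$-adic precision for all entries with a few exact tests on whole blocks.

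Several ingredients are borrowed. The combinatorial model, and the use of valuations as arc lengths, come from the theory of mixed matrices and valuated matroids; see Murota [16]. The auction in Section 3 is adapted from Blikstad and Tu [3]. Section 4 uses high-order lifting [5,18,20], the baby-step giant-step idea as in Kaltofen and Villard [13], and a sum of squares to certify that a block vanishes, in the spirit of Storjohann [21]. Our contribution is the search of Section 5 and the accounting over primes in Section 6.

We use the following conventions. Bit operations are counted on a random access machine with logarithmic cost. We write $O^*(T)$ for a bound that is $O(T(nb)^\varepsilon)$ for every fixed $\varepsilon>0$. We may assume that $b$ is an integer with $2^b\ge 6n$.

Let $M(s)$ be the arithmetic cost of multiplying an $n\times n$ matrix by an $n\times s$ matrix. For integer entries with $O^*(b)$ bits, the product costs $O^*(M(s)b)$ bit operations. The function $\omega(t)$ is convex and $1$-Lipschitz, and it is also the exponent for multiplying $n\times n^t$ by $n^t\times n$. We use fast integer arithmetic and remainder trees [7]. We also use the fact that inverses, triangular factorizations and lexicographically first column bases take $O^*(n^\omega)$ field operations; see [12].

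## 2 States and Exchange Graphs

Let $V_r$ and $V_c$ be disjoint index sets for the rows and columns of $Q$, and let $E=V_r\cup V_c$. The columns of $H=(\,I\ \ A\,)$ are indexed by $E$. For $B\subseteq E$, let $H_B$ be the corresponding submatrix, and call $B$ a *basis* if $H_B$ is square and non-singular. Every $n\times n$ minor of $H$ has absolute value at most $n!\,2^{nb}\le 2^{2nb}$.

For $i\in V_r$ put $\Gamma(i)=\{i\}\cup\{j\in V_c: x_{ij}\neq 0\}$. A *state* is a pair $(B,\varphi)$, where $B$ is a basis and $\varphi:V_r\to E$ is an injection with $\varphi(i)\in\Gamma(i)$. We write $P=\varphi(V_r)$, and similarly $P'$ and $P^*$ for the images of $\varphi'$ and $\varphi^*$. The *value* of the state is $v=|B\cup P|-n$. It is a *state modulo $p$* if the prime $p$ does not divide $\det H_B$.

The next two lemmas are essentially in [11,16].

**Lemma 2.1** *Given a state modulo $p$ of value $v$, we can find a $\{0,1\}$-evaluation of rank at least $v$ with $O^*(n^\omega)$ operations in $\mathbb{F}_p$.*

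**Proof:** Write $B=(V_r\setminus I_0)\cup J_0$ and $P=(V_r\setminus I_1)\cup J_1$, with $I_0,I_1\subseteq V_r$ and $J_0,J_1\subseteq V_c$. Then $A[I_0,J_0]$ is non-singular modulo $p$, and $\varphi$ matches $I_1$ to $J_1$. The rank of $A[I_0\setminus I_1,J_0\setminus J_1]$ modulo $p$ is at least
$$|J_0|-|I_0\cap I_1|-|J_0\cap J_1|=v-|J_1| .$$
Choose a largest non-singular submatrix $A[I,J]$ of it. Set every indeterminate outside the matching to zero.

Let $S$ be the Schur complement of $A[I,J]$ in $A[I\cup I_1,J\cup J_1]$, ordered so that the matching lies on its diagonal. It remains to make $S$ non-singular modulo $p$ by adding $0$ or $1$ to each diagonal entry. For a $1\times1$ matrix one of the two choices works. For a larger matrix, treat the leading half recursively, and then treat its Schur complement. ■

**Lemma 2.2** *The largest value of a state is $r=\operatorname{rank}(Q)$.*

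**Proof:** Every state is a state modulo some prime, so $v\le r$ by Lemma 2.1. Conversely, take a monomial with nonzero coefficient in a nonzero $r\times r$ minor of $Q$. Its indeterminates form a matching. Its coefficient is $\pm\det A[I,J]$, where $I$ and $J$ are the remaining rows and columns of the minor. Put $B=(V_r\setminus I)\cup J$. Let $\varphi$ follow the matching, with $\varphi(i)=i$ on all other rows. This state has value $r$. ■

The *deficiency* of a state is $r-v$. For the analysis we fix an optimal state $(B^*,\varphi^*)$ and put
$$D=|\det H_{B^*}|,\qquad 1\le D\le 2^{2nb}. \tag{3}$$
Let $\operatorname{ord}_p$ denote the $p$-adic valuation, with $\operatorname{ord}_p0=\infty$.

**Lemma 2.3** *For every prime $p$ there is a state modulo $p$ of value at least $r-\operatorname{ord}_pD$.*

**Proof:** By the Smith normal form, the nullity of $H_{B^*}$ modulo $p$ is at most $\operatorname{ord}_pD$. Since $H$ has rank $n$ modulo $p$, replacing at most that many elements of $B^*$ gives a basis modulo $p$. ■

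The *tableau* of a state is $N=H_B^{-1}H$, with rows indexed by $B$. For every $n$-subset $B'$ of $E$,
$$\det H_{B'}=\pm\det H_B\cdot\det N[B\setminus B',\,B'\setminus B]. \tag{4}$$

The *exchange graph* has vertex set $E$ and two kinds of arcs.

- There is a *linear arc* $e\to f$ if $e\in B$, $f\notin B$ and $N_{ef}\ne0$.
- There is a *matching arc* $\varphi(i)\to f$ for each $i\in V_r$ and each $f\in\Gamma(i)\setminus\{\varphi(i)\}$.

The elements of $B\cap P$ are *sources* and those outside $B\cup P$ are *sinks*. There are $n-v$ of each. For a state modulo $p$, the exchange graph modulo $p$ is defined in the same way from $N \bmod p$.

An *augmenting path* is a simple path from a source to a sink that contains no second source. To augment along it, we replace the tails of its linear arcs by their heads in $B$, and we set $\varphi(i)=f$ for each of its matching arcs $\varphi(i)\to f$. If its linear arcs are $e_1\to f_1,\dots,e_s\to f_s$ in this order, its *path matrix* is $(N_{e_tf_u})_{t,u\le s}$.

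**Lemma 2.4** *Augmenting along a path whose path matrix is non-singular gives a state of value $v+1$. The same holds modulo $p$.*

**Proof:** The new set $B$ is a basis by (4). Suppose that the head of a matching arc of the path lies in $P$. It is neither a sink nor a source, so it lies outside $B$ and the path leaves it by a matching arc. Hence the new $\varphi$ is injective. The first vertex of the path stays in one of $B$ and $P$. Every other vertex is put into one of them by the arc that enters it. Thus $B\cup P$ gains the sink and loses nothing. ■

For a function $\pi$ on $E$, we write $\pi(S)=\sum_{e\in S}\pi(e)$.

**Lemma 2.5** *Let $(B,\varphi)$ and $(B',\varphi')$ be states of values $v$ and $v'$. Let $\pi:E\to[0,\Lambda]$ equal $0$ on the sources and $\Lambda$ on the sinks of $(B,\varphi)$. Then*
$$\pi(B')-\pi(B)+\pi(P')-\pi(P)\ \ge\ \Lambda(v'-v).$$

**Proof:** We have $\pi(B)+\pi(P)=\pi(E)-\Lambda(n-v)$. On the other hand, $\pi(B')+\pi(P')\ge\pi(B'\cup P')\ge\pi(E)-\Lambda(n-v')$. ■

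## 3 Working Modulo a Prime

In this section all bases and exchange graphs are taken modulo a prime $p$, and $r_p$ is the largest value of a state modulo $p$. We begin with a form of Cunningham's bound on path lengths [4].

**Lemma 3.1** *An augmenting path with the fewest arcs has a non-singular path matrix. If there is no augmenting path with at most $\ell$ arcs, then $r_p-v\le 2n/(\ell+1)$.*

**Proof:** A path with the fewest arcs has no shortcut, so its path matrix is triangular with nonzero diagonal.

For the second claim, let $\pi(e)$ be the distance of $e$ from the sources, truncated at $\ell+1$. Let $(B',\varphi')$ be a state modulo $p$ of value $r_p$. By (4), the set $B\setminus B'$ can be matched to $B'\setminus B$ by linear arcs, so $\pi(B')-\pi(B)\le n$. Each $\varphi'(i)$ equals $\varphi(i)$ or is joined from it by an arc, so $\pi(P')-\pi(P)\le n$. Now apply Lemma 2.5. ■

The following auction supplies our first state.

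**Lemma 3.2** *For any positive integer $L$, a state modulo $p$ of value at least $r_p-3n/L$ can be found with $O^*(L^2n^\omega)$ operations on indices and elements of $\mathbb{F}_p$.*

**Proof:** Each $e\in E$ has a price $y(e)$, initially zero, and at most one owner. A row $i$ may own one element of $\Gamma(i)$. One further buyer owns an independent set $T$, initially empty. To *buy* an element is to raise its price by one and take it from its owner, if it has one. Only elements of price less than $L$ are bought. Put $w(e)=y(e)-1$ for $e\in T$, and $w(e)=y(e)$ otherwise. We repeat the following round.

1. While some row $i$ owns nothing and $\Gamma(i)$ contains an element of price less than $L$, let $i$ buy a cheapest element of $\Gamma(i)$.
2. Extend $T$ greedily, in order of increasing $w$, to a basis $B$. If fewer than $n/L$ elements of $B\setminus T$ have price less than $L$, stop. Otherwise buy all these elements for $T$.

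We claim that $T$ always lies in a basis of minimum $w$-weight, so that the greedy extension $B$ is such a basis. The purchases in step 2 leave $w$ unchanged and keep $T$ inside $B$. A purchase in step 1 raises the weight of one element $e$ and leaves $e$ outside $T$. When one weight rises, a minimum basis either stays minimum or becomes minimum after exchanging that element alone. This proves the claim.

There are at most $2nL$ purchases, and hence at most $2L^2+1$ rounds. A purchase by a row takes $O(n)$ operations and step 2 takes $O^*(n^\omega)$. This gives the stated cost.

At the end, let $\varphi(i)$ be the element owned by row $i$, or $i$ itself if the row owns nothing. This is an injection, because $i$ belongs to no set $\Gamma(i')$ with $i'\neq i$. Let $v$ be the value of $(B,\varphi)$, and let $(B',\varphi')$ be a state modulo $p$ of value $r_p$. Prices never fall, so $y(\varphi(i))\le y(\varphi'(i))+1$ for every row. Also $y(B)\le w(B)+n\le y(B')+n$. Therefore
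$$y(B)+y(P)\le y(B')+y(P')+2n\le y(E)+L(n-r_p)+2n .$$

The left side is a sum of $2n$ prices. Each owned element accounts for one of them. There are at most $n+v$ owned elements, and their prices add up to $y(E)$, since unowned elements have price zero. Among the other terms, all but at most $n/L$ equal $L$. So the left side is at least $y(E)+L(n-v)-n$, and $L(r_p-v)\le 3n$ follows. ■

## 4 Efficient Lifting Techniques

We cannot afford the exact tableau. In this section we compute the parts of it that we need.

### 4.1 Blocks and Entries of an Inverse

Let $K$ be a square integer matrix of order at most $6n$, and let $U$ be an integer matrix with the same number of rows and with $s\le 6n$ columns. Assume that all their entries have absolute value less than $2^b$. Let $p$ be a prime of size $(nb)^{O(1)}$ that does not divide $\det K$. Here and in the later sections, $q$ denotes the least power of $p$ with $q\ge 2^{8b}$. It has $O(b)$ bits.

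The next lemma is a form of the double-plus-one lifting of Pauderis and Storjohann [18].

**Lemma 4.1** *Let $a$ be a power of two and $g$ a positive integer, with $ag=O(n)$. Put $\lambda=\lceil\log_2(ag+1)\rceil+2$. In $O^*((n^\omega+M(sg))b)$ bit operations we can compute integer matrices $U_0=U,U_1,\dots,U_g$, with entries of $O^*(b)$ bits, such that each*
$$Y_j=K^{-1}(U_j-q^aU_{j+1})\qquad(0\le j<g) \tag{5}$$
*is an integer matrix with entries of absolute value less than $q^{a+\lambda}/2$. Moreover*
$$K^{-1}U\equiv\sum_{j<g}q^{ja}Y_j \pmod{q^{ag}}. \tag{6}$$

**Proof:** Let $\|\cdot\|$ be the largest absolute row sum, and put $\sigma=2^{2b}$. Then $\|K\|,\|U\|\le\sigma$ and $q\ge\sigma^4$. We consider identities $I=KL+q^tR$ with integer matrices $L$ and $R$, of which only $R$ is computed. Call such an identity *reduced* if $\|L\|\le\sigma q^t$. In that case $\|R\|\le2\sigma^2$. There are two operations.

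A *single step* takes $L'=K^{-1}R\bmod q$ and replaces $(t,L,R)$ by
$$(t+1,\ L+q^tL',\ (R-KL')/q).$$
Since $\|L'\|\le 2^bq$, the result is reduced whenever $\|L\|\le q^{t+1}$.

A *doubling* replaces $(t,L,R)$ by $(2t,\ L+q^tLR,\ R^2)$. If we start from a reduced identity, the new $L$ has norm at most $3\sigma^3q^{2t}\le q^{2t+1}$.

So a doubling followed by a single step takes a reduced identity of order $t$ to one of order $2t+1$. Starting from $(0,0,I)$ we reach the orders $2^i-1$. One more single step gives a reduced identity $I=KL_i+q^{2^i}R_i$. All $R_i$ with $2^i\le ag$ are obtained in $O^*(n^\omega b)$ bit operations.

Write $t\le ag$ as $2^{i_1}+\dots+2^{i_c}$, where $i_1<\dots<i_c$ and $c\le\lambda-2$. Put $U^{(t)}=R_{i_c}\cdots R_{i_1}U$. Applying the $c$ identities in turn gives $U=KW_t+q^tU^{(t)}$, where
$$W_t=\sum_{u=1}^{c}q^{2^{i_1}+\dots+2^{i_{u-1}}}L_{i_u}R_{i_{u-1}}\cdots R_{i_1}U .$$
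The $u$th term has norm at most $q^{t+u}$. Hence $\|W_t\|\le q^{t+\lambda-1}$, and also $\|U^{(t)}\|\le q^{\lambda-1}$.

Set $U_j=U^{(ja)}$. Then $Y_j=(W_{(j+1)a}-W_{ja})/q^{ja}$. Its denominators are powers of $p$ by this formula, and they are prime to $p$ by (5). So $Y_j$ is integral, and its norm is at most $2q^{a+\lambda-1}<q^{a+\lambda}/2$. The sum in (6) telescopes.

Finally, $U_{j+2^u}=R_{u+\log_2a}U_j$ for $j<2^u$. Thus all the $U_j$ come from $O(\log n)$ products, each with at most $sg$ columns. ■

Put $\tau=\max\{\omega(3/2),(3+\omega)/2\}$. The number $(3+\omega)/2+1/4$ is the average of $\omega+2/3$ and $17/6$, and $\omega(1/3)\ge2$. So (2) gives
$$\tau+\tfrac14\le\theta. \tag{7}$$

**Lemma 4.2** *The following can be computed within the stated numbers of bit operations.*

*i) The matrix $K^{-1}U \bmod q^m$, for $m=O(n)$, in $O^*((n^\omega+M(sm))b)$.*

*ii) Any $s$ rows of $K^{-1}U\bmod q^n$, if $s\le\sqrt n$, in $O^*(n^\omega b)$.*

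*iii) Any $2n$ entries of $K^{-1}\bmod q^n$, in $O^*(n^\tau b)$.*

**Proof:** For i), apply Lemma 4.1 with $a=1$ and $g=m$. Compute $K^{-1}\bmod q^{1+\lambda}$ by Newton iteration. By (5), one rectangular product gives all the $Y_j$ modulo $q^{1+\lambda}$. Their size bound then determines them exactly, and we use (6).

For ii) and iii), choose $a,g=\Theta(\sqrt n)$ with $ag\ge n$. Applying i) to $K^T$ and suitable unit vectors gives the required rows of $K^{-1}$ modulo $q^{a+\lambda}$. Write these rows in base $q$ as $\sum_{i<a+\lambda}q^iG_i$. The same rows of $Y_j$ are congruent to
$$\sum_{i<a+\lambda}q^i\,(G_iU_j-q^aG_iU_{j+1})\pmod{q^{a+\lambda}},$$
and again this determines them. So once we know a given entry of every product $G_iU_j$, the corresponding entry of (6) costs $O^*(nb)$.

In ii), the $G_i$ have $O(n)$ rows altogether and the $U_j$ have $O(n)$ columns altogether. Computing them and all their products therefore costs $O^*(n^\omega b)$.

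In iii), take $U=I$. The $G_i$ and $U_j$ cost $O^*(n^{\omega(3/2)}b)$. For each prescribed entry we multiply an $O(\sqrt n)\times O(n)$ matrix by an $O(n)\times O(\sqrt n)$ matrix. This splits into $O(\sqrt n)$ square products of order $\sqrt n$. For all $2n$ entries the cost is $O^*(n^{(3+\omega)/2}b)$. ■

### 4.2 Updating a Determinant

We keep $|\det H_B|$ exactly, because it tells us which primes may be used. It has at most $2nb$ prime factors. Suppose that $O(nb)$ primes are forbidden and that we need $O(nb)$ others not dividing $\det H_B$. They exist among the first $O(nb)$ primes, and a sieve and a remainder tree find them in $O^*(nb)$ bit operations. Every prime that must avoid a determinant is chosen in this way.

**Lemma 4.3** *Suppose that $|\det H_B|$ is known, and that $B'$ arises from $B$ by a given sequence of $s$ exchanges in which every set is a basis. Then $|\det H_{B'}|$ can be found in $O^*((1+s/\sqrt n)\,n^\omega b)$ bit operations.*

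**Proof:** By splitting the sequence, we may assume that $s\le\sqrt n$. Choose a prime $p$ not dividing $\det H_B$. Lemma 4.2 ii) gives $N[B\setminus B',B'\setminus B]$ modulo $q^n$.

An $s\times s$ determinant modulo a $\beta$-bit integer costs $O^*(s^\omega\beta)$ bit operations; see [9], or the division-free algorithm of [23]. Here this is $O^*(n^{1+\omega/2}b)$, which is $O^*(n^\omega b)$. By (4) we obtain $\pm\det H_{B'}$ modulo $q^n$. Since $q^n>2\cdot2^{2nb}$, this determines its absolute value. ■

**Corollary 4.4** *If $B$ is a basis modulo a given prime of size $(nb)^{O(1)}$, then $|\det H_B|$ can be found in $O^*(n^{\omega+1/2}b)$ bit operations.*

**Proof:** Write $B=(V_r\setminus I)\cup J$. By a triangular factorization modulo the prime, order $I$ and $J$ so that all leading minors of $A[I,J]$ are nonzero. Exchanging their elements in this order leads from the basis $V_r$, which has determinant $1$, to $B$. Now apply Lemma 4.3. ■

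### 4.3 Finding the Arcs That Leave a Set

**Lemma 4.5** *Let a state modulo a prime $p$ of size $(nb)^{O(1)}$ be given, and consider its exchange graph over $\mathbb{Q}$.*

*i) For $S\subseteq E$, the heads of all arcs with tail in $S$ can be found in $O^*(n^\tau b)$ bit operations.*

*ii) For $f\in E$, the tails of all arcs with head $f$ can be found in $O^*(n^\omega b)$ bit operations.*

**Proof:** The matching arcs are known explicitly, so we consider only linear arcs. By Cramer's rule, $N_{ef}\det H_B$ is an integer of absolute value at most $2^{2nb}$. Thus $N_{ef}=0$ if and only if $N_{ef}\equiv0\pmod{q^n}$. Part ii) follows from Lemma 4.2 i), applied to one column.

For i), we must decide which of the numbers $c_f=\sum_{e\in S\cap B}N_{ef}^2$ vanish. The product $c_f(\det H_B)^2$ is an integer between $0$ and $n2^{4nb}<q^n$. So it is enough to know $c_f$ modulo $q^n$. Let $\Delta$ be the diagonal $B\times B$ matrix with ones on $S\cap B$ and zeros elsewhere. Put

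$$K=\begin{pmatrix} I&-H^T&0&0\\ 0&H_B^T&-\Delta&0\\ 0&0&H_B&-H\\ 0&0&0&I\end{pmatrix}.$$

This matrix has order $6n$ and determinant $(\det H_B)^2$. The upper right block of $K^{-1}$ is $N^T\Delta N$, whose diagonal entries are the $c_f$. Lemma 4.2 iii) computes them. ■

## 5 Finding an Augmenting Path

The search in this section knows the tableau only modulo $q^m$, and it may make $h$ exact tests. If it fails, it accounts for a large factor of $D$.

**Theorem 5.1** *Let a state modulo a prime $p$ of size $(nb)^{O(1)}$ be given, together with integers $1\le k,m\le n$ and $0\le h\le n$. There is a search that uses $O^*((n^\omega+M(nm)+hn^\tau)b)$ bit operations and has one of the following outcomes.*

*i) It finds an augmenting path over $\mathbb{Q}$ with at most $2n/k+h$ linear arcs, such that every leading principal submatrix of the path matrix is non-singular.*

*ii) It fails. In this case, if the deficiency is at least $k$, then $p^{\operatorname{ord}_pD}\ge q^{(h+1)mk/2}$.*

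**Proof:** Define $\mu$ by $p^\mu=q^m$, and put
$$\Lambda=(h+1)\mu,\qquad \eta=\frac{\Lambda k}{2n}.$$
Give each matching arc length $0$, and give each linear arc $e\to f$ length $\eta+\operatorname{ord}_pN_{ef}$. These valuations are non-negative, since $p$ does not divide $\det H_B$.

*The layers.* Put $S_{-1}=\emptyset$ and let $F_0$ be the set of sources. For $i=0,\dots,h$, let $d_i$ be the distance from $F_i$ in the exchange graph with $S_{i-1}$ deleted. Put
$$Z_i=\{e\notin S_{i-1}: d_i(e)<\mu\},\qquad S_i=S_{i-1}\cup Z_i .$$
For $i<h$, let $F_{i+1}$ be the set of heads of all arcs that leave $S_i$. Note that $F_i\subseteq Z_i$. We stop as soon as a layer $Z_i$ contains a sink, and we fail if no layer does.

A path of length less than $\mu$ uses only linear arcs of valuation less than $\mu$. These arcs and their lengths can be read from $N\bmod q^m$, which we compute once by Lemma 4.2 i). Dijkstra's algorithm then finds $Z_i$ in $O^*(n^2)$ bit operations, together with a shortest path forest on $Z_i$ whose set of roots is $F_i$. The set $F_{i+1}$ is found exactly by Lemma 4.5 i).

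*Failure.* Put $\pi(e)=i\mu+d_i(e)$ for $e\in Z_i$, and $\pi(e)=\Lambda$ for $e\notin S_h$. Then $\pi$ is $0$ on the sources and $\Lambda$ on the sinks. We claim that $\pi(f)-\pi(e)$ is at most the length of any arc $e\to f$. This is clear if $e\notin S_h$, so let $e\in Z_i$.

- If $f\in S_{i-1}$, then $\pi(f)\le\pi(e)$.
- If $f\in Z_i$, the claim is the triangle inequality for $d_i$.
- If $f\notin S_i$, the arc has length at least $\mu-d_i(e)$. Also $\pi(f)=(i+1)\mu$, because either $i=h$ or $f\in F_{i+1}$.

Applied to the matching arcs, the claim gives $\pi(P^*)\le\pi(P)$. If the deficiency is at least $k$, Lemma 2.5 now gives $\pi(B^*)-\pi(B)\ge\Lambda k$.

Each nonzero term of $\det N[B\setminus B^*,B^*\setminus B]$ corresponds to at most $n$ linear arcs that match $B\setminus B^*$ to $B^*\setminus B$. By the claim, its valuation is at least
$$\pi(B^*)-\pi(B)-\eta n\ \ge\ \Lambda k/2 .$$
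By (4) we get $\operatorname{ord}_pD\ge\Lambda k/2$, which is the bound in ii).

*Success.* Suppose that $Z_i$ contains a sink. Let $T_i$ be the forest path that ends at this sink. We construct paths $T_{i-1},\dots,T_0$ in turn.

Let $z_{u+1}\in F_{u+1}$ be the first vertex of $T_{u+1}$. Find all arcs into $z_{u+1}$ by Lemma 4.5 ii). None comes from $S_{u-1}$, since otherwise $z_{u+1}$ would lie in $S_u$. Hence one comes from $Z_u$. Follow the forest path towards its tail, and stop at the first vertex $w_u$ that has an arc to $z_{u+1}$. This is $T_u$.

Joining $T_0,\dots,T_i$ by the arcs $w_u\to z_{u+1}$ gives an augmenting path. Each $T_u$ has length less than $\mu$, so it has at most $\mu/\eta$ linear arcs. The whole path therefore has at most $(h+1)\mu/\eta+h=2n/k+h$ linear arcs.

It remains to examine the path matrix. An arc that leaves $S_u$ has its head in $F_{u+1}$, and $z_{u+1}$ is the only vertex of our path in that set. By the choice of $w_u$, every arc from $T_0\cup\dots\cup T_u$ to $T_{u+1}\cup\dots\cup T_i$ goes from $w_u$ to $z_{u+1}$. Hence the path matrix is block lower triangular. Its diagonal blocks are the nonzero $1\times1$ blocks of the linear joining arcs and the blocks formed by the linear arcs within each $T_u$.

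Let $e_1\to f_1,\dots,e_c\to f_c$ be the first $c$ linear arcs of some $T_u$. For all $t$ and $t'$, the triangle inequality gives
$$\operatorname{ord}_pN_{e_tf_{t'}}\ \ge\ d_u(f_{t'})-d_u(e_t)-\eta ,$$
with equality when $t'=t$. When $t'<t$ the right side is negative, so the inequality is strict. Every permutation other than the identity uses an entry with $t'<t$. Thus the diagonal term of $\det(N_{e_tf_{t'}})$ has strictly smaller valuation than every other term, and the determinant is nonzero. This holds for every $u$ and $c$, which proves i). ■

## 6 A Faster Completion Algorithm for Integer Matrices

The algorithm keeps a state together with $|\det H_B|$. It first reaches deficiency at most $5n^{5/6}$. It then runs one *stage* for each power of two $k\le5n^{5/6}$, in decreasing order. Stage $k$ starts with deficiency less than $2k$ and ends with deficiency less than $k$. The algorithm never needs to know the deficiency. Within a stage, no prime is used for more than one trial.

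### 6.1 The First State

**Lemma 6.1** *A state of deficiency at most $5n^{5/6}$, together with $|\det H_B|$, can be found in $O^*(n^{\omega+1/2}b)$ bit operations.*

**Proof:** Let $L=\lceil n^{1/6}\rceil$. Reduce $A$ modulo the first $Lb$ primes by remainder trees. Apply Lemma 3.2 for each of these primes, and keep the state of largest value. By (3), one of the primes has $\operatorname{ord}_pD\le2n/L$. By Lemma 2.3, the state found for it has deficiency at most $5n/L$. The cost is $O^*(L^3n^\omega b)$, and Corollary 4.4 gives the determinant. ■

### 6.2 Stages with Large Deficiency

**Lemma 6.2** *If $n^{2/3}\le k\le5n^{5/6}$, then stage $k$ can be carried out in $O^*(n^\theta b)$ bit operations.*

**Proof:** Put $g=\lceil k/(2n^{1/6})\rceil$, $\ell=\lceil8n/k\rceil$ and $F=\lceil8nb/k\rceil$.

A trial takes a new prime $p$ not dividing $\det H_B$ and works modulo $p$ on a copy of the state. It repeatedly augments along a path with the fewest arcs, provided that this path has at most $\ell$ arcs. If it completes $g$ augmentations, it succeeds. We then adopt the copy and compute its determinant by Corollary 4.4. Otherwise the trial fails and the copy is discarded. The stage ends after $F$ failures.

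Suppose that a trial fails while the deficiency $r-v$ is at least $k$. By Lemmas 2.3 and 3.1,
$$r-\operatorname{ord}_pD\ \le\ r_p\ \le\ v+g-1+\frac{2n}{\ell+1}\ <\ v+\frac{3k}{4}.$$
Hence $\operatorname{ord}_pD>k/4$. If this held for $F$ different primes, we would have $D>2^{2nb}$, contrary to (3). So the stage ends with deficiency less than $k$.

There are fewer than $2k/g\le4n^{1/6}$ successes, and therefore $O(nb/k)$ trials. A trial computes one tableau modulo $p$. Each augmentation needs a breadth-first search and a block pivot of order at most $\ell=O(n^{1/3})$. So a trial costs $O^*(n^\omega+gn^{\omega(1/3)})$, and all trials together cost
$$O^*\big((n^{\omega+1/3}+n^{\omega(1/3)+5/6})\,b\big).$$
The determinants cost $O^*(n^{\omega+2/3}b)$ in total.

We choose the primes in lists of $F$, once at the start and once after each success. Reducing $A$ modulo all the primes of one list costs $O^*(n^2(b+F))=O^*(n^{7/3}b)$, so all the lists cost $O^*(n^{5/2}b)$. By (2), each of these bounds is $O^*(n^\theta b)$. ■

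### 6.3 Stages with Small Deficiency

**Lemma 6.3** *If $1\le k<n^{2/3}$, then stage $k$ can be carried out in $O^*(n^\theta b)$ bit operations.*

**Proof:** Put
$$h=\Big\lceil \frac{n^{1/4}}{k}\Big\rceil-1,\qquad m=\Big\lceil\frac{n}{k^2(h+1)}\Big\rceil .$$
Make $4k$ trials. Each trial applies Theorem 5.1 with a new prime not dividing the current $\det H_B$. If it finds a path, we augment by Lemma 2.4. Since the leading principal submatrices of the path matrix are non-singular, (4) shows that performing the exchanges one at a time passes only through bases. So Lemma 4.3 updates the determinant.

Fewer than $2k$ trials succeed, so more than $2k$ fail. Suppose that the deficiency is still at least $k$ at the end. Then the prime of each failed trial contributes to $D$ a factor of at least
$$q^{(h+1)mk/2}\ \ge\ q^{n/(2k)}\ \ge\ 2^{nb/k}.$$
These primes are distinct, so $D>2^{2nb}$, contrary to (3). Thus the stage ends with deficiency less than $k$.

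We now count bit operations. Since $kh\le n^{1/4}$, the exact tests cost $O^*(n^{\tau+1/4}b)$, which is $O^*(n^\theta b)$ by (7). The determinant updates cost
$$O^*\Big(k\Big(1+\frac{2n/k+h}{\sqrt n}\Big)n^\omega b\Big)=O^*\big((k+\sqrt n)\,n^\omega b\big)=O^*(n^{\omega+2/3}b).$$
This also covers the term $n^\omega b$ in each search. It remains to bound $kM(nm)$.

Case I: $k\le n^{1/4}$. Then $m\le\lceil n^{3/4}/k\rceil$. Splitting the product into $O(n^{1/4}/k)$ products with $n^{3/2}$ columns gives $kM(nm)=O^*(n^{\omega(3/2)+1/4})$.

Case II: $k=n^x$ with $1/4<x\le1/2$. Then $h=0$ and $m=\lceil n/k^2\rceil$, so the exponent is $x+\omega(2-2x)$. This is convex in $x$. It is therefore at most the larger of its values at the endpoints, which are $\omega(3/2)+1/4$ and $\omega+1/2$.

Case III: $k>\sqrt n$. Then $m=1$ and $kM(nm)=O^*(n^{\omega+2/3})$.

In each case the exponent is at most $\theta$. ■

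### 6.4 Proofs of the Main Results

**Proof of Theorem 1.1:** Apply Lemma 6.1, and then run the $O(\log n)$ stages by Lemmas 6.2 and 6.3. After stage $1$ the deficiency is zero, so the value of the state is the rank of $Q$. Choose a prime not dividing $\det H_B$ and apply Lemma 2.1. This gives a $\{0,1\}$-evaluation of maximum rank. The total cost is $O^*(n^\theta b)$. ■

**Proof of Corollary 1.2:** Let $U$ and $V$ have the columns $u_i$ and $v_i$, and let $Y$ be the diagonal matrix with entries $x_1,\dots,x_m$. The matrix

$$\begin{pmatrix} I&Y&0\\ 0&I&V^T\\ U&0&A_0\end{pmatrix}$$

is mixed and has order $n+2m$. The Schur complement of its leading $2m\times2m$ block is $A_0+UYV^T$. So under every evaluation its rank is $2m+\operatorname{rank}(A_0+UYV^T)$, and Theorem 1.1 applies. ■
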